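# Cluster-Adaptive A/B Testing on a Fixed Network: From Sharp Balance to Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network A/B tests often assign whole clusters of users, so their precision depends on the balance of the cluster covariates. Zhou, Liu, Li and Hu showed that cluster-adaptive randomization (CAR) of $m$ clusters gives a Mahalanobis distance $M_m=O_p(1/m)$. Their argument treats the covariates as an i.i.d. sample with finite variance and fixed dimension $p$. We remove these assumptions. For arbitrary fixed covariates taken in random order, we prove
$$\mathbb E\sqrt{M_m}\le \frac{Cp}{(2q-1)\sqrt{m_*}},$$
where $q$ is the biased coin probability, $C$ is universal, and $m_*$ is an explicit effective number of clusters. For fixed $p$ and $q$, a matching lower bound holds on every network. Thus CAR balances the covariates if and only if $m_*\to\infty$, and the same condition characterizes the removal of the cluster effect from the variance of the cluster-adjusted estimator. For growing $p$, the worst mean imbalance over networks with leverages $O(p/m)$ has exact order $\min(p,p^3/m)$. On such networks, CAR can increase the variance of the estimator.

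## 1 Introduction

An A/B test compares two versions of a product through their average treatment effect (ATE). On a social network, the response of a user may depend on the treatments of that user's neighbors. A standard remedy is to partition the graph into clusters $\mathcal C_1,\dots,\mathcal C_m$ and to randomize the clusters [17].

We work with the model of Zhou, Liu, Li and Hu [19]. Cluster $j$ has covariates $X_j\in\mathbb R^p$, and a user $i\in\mathcal C_j$ with treatment $Z_i\in\{0,1\}$ has response
$$Y_i=\mu_0(1-Z_i)+\mu_1Z_i+\alpha_0\boldsymbol A_{i*}\boldsymbol Z(Z_i-1)+\alpha_1\boldsymbol A_{i*}(\boldsymbol Z-\mathbf 1)Z_i+\beta^{\rm t}X_j+\epsilon_i. \tag{1}$$
Here $\boldsymbol A$ is the adjacency matrix, the errors are i.i.d. $N(0,\sigma_\epsilon^2)$ and independent of the design, and the ATE is $\tau=\mu_1-\mu_0$. Their CAR procedure assigns clusters in pairs, with a coin biased toward a smaller Mahalanobis distance. Their balance theorem states that $M_m=O_p(1/m)$, and their consistency and efficiency results for CAR build on it.

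The proof in [19] views the imbalance as a Markov chain, which presumes independent covariates. However, the covariates of interest, such as cluster sizes and numbers of edges between clusters, are functions of a single graph. They are dependent, and a few large clusters can carry much of their variance.

To our knowledge, the other balance results for this biased coin rule also assume i.i.d. covariates. The rule is due to Qin, Li, Ma and Hu [13], who considered normal covariates. The journal version [9] of [19] adds individual-level covariates, and [10, 18] treat general features in fixed dimension. Tao and Zhang [16] let $p$ grow for the unit-by-unit rule. On the scale of $M_m$, with $\nu$ moments and a moment-equivalence or small-ball condition, they obtain an upper bound of order $(p^2/m)(m/p)^{1/(\nu-1)}$ and a lower bound of order $p^2/m$. The deterministic rule on bounded i.i.d. vectors was studied in [2].

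Guarantees for fixed covariates are known for other designs, notably the Gram–Schmidt Walk [5] and the self-balancing walk [1]. Up to logarithms, they bound $M_m$ by order $ph$, where $h$ is the largest leverage. These bounds do not apply to CAR, and they do not tend to zero when one cluster has leverage bounded away from zero.

In this paper, we bound the imbalance of CAR on every fixed network, for all even $m$ and all $p$ and $q$. For fixed $p$ and $q$, the bound is sharp on each individual network. It recovers the rate $O_p(1/m)$, extends it to dependent covariates, and gives a necessary and sufficient condition for balance. We also determine the worst-case dependence on $p$ when no cluster has high leverage.

Section 2 describes the procedure and states the results. Section 3 applies them to hypothetical networks, and Section 4 concludes. All proofs are in the appendix.

## 2 Cluster-Adaptive Network A/B Testing

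Throughout, $m=2n$ is even and $X_1,\dots,X_m$ are fixed. We require only that $G=\sum_j(X_j-\bar X)(X_j-\bar X)^{\rm t}$ be invertible, so that the Mahalanobis distance is defined. Put
$$S=\frac{G}{m-1},\qquad v_j=G^{-1/2}(X_j-\bar X),\qquad h_j=|v_j|^2,\qquad h=\max_jh_j.$$
Then $\sum_jv_j=0$, $\sum_jv_jv_j^{\rm t}=I$, and the leverages $h_j\le1$ sum to $p$.

### 2.1 Cluster-Adaptive Randomization (CAR)

**Procedure 1.** Fix $1/2<q<1$.

1. Put the clusters in a uniformly random order $\pi$, and split them into $n$ consecutive pairs.
2. For each pair in turn, consider the two ways of sending one cluster to A and the other to B. For each way, compute the Mahalanobis distance of the clusters assigned so far, using $S$.
3. Choose the way with the smaller distance with probability $q$. Break ties with a fair coin.

Step 1 is part of the procedure of [13]. It is not listed in [19], where it has no effect on the law of $M_m$ because the covariates are treated as i.i.d. Section 3 shows that it is needed on a fixed network.

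Let $T_j=1$ if cluster $j$ receives A, and $T_j=0$ otherwise. Write
$$\kappa=2q-1,\quad \Delta_k=v_{\pi(2k-1)}-v_{\pi(2k)},\quad \sigma_k=2T_{\pi(2k-1)}-1,\quad \eta_k=\sum_{l\le k}\sigma_l\Delta_l.$$
The final Mahalanobis distance is
$$M_m=\frac m4(\bar X_A-\bar X_B)^{\rm t}S^{-1}(\bar X_A-\bar X_B)=\frac{m-1}{m}|\eta_n|^2, \tag{2}$$
and CAR is the rule
$$\mathbb E[\sigma_k\mid\pi,\sigma_1,\dots,\sigma_{k-1}]=-\kappa\operatorname{sgn}(\eta_{k-1}^{\rm t}\Delta_k). \tag{3}$$
More generally, a *pairwise $q$-design* is any rule that uses Step 1, splits every pair, and keeps the left side of (3) in $[-\kappa,\kappa]$. Such a rule may look at the whole order in advance.

### 2.2 Cluster-Adjusted Estimator (CAE)

Let $\mathcal U$ be the set of users whose neighbors all share their treatment. As in [19], assume that $n_j(\mathcal U)=|\mathcal C_j\cap\mathcal U|\ge1$ for all $j$. With $\bar Y_j(\mathcal U)$ the mean response over $\mathcal C_j\cap\mathcal U$, the CAE is
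$$\hat\tau_{CAE}=\frac2m\sum_{j=1}^m(2T_j-1)\bar Y_j(\mathcal U).$$
The benchmark is complete randomization of clusters (CRC), which here sends a uniformly chosen half of the clusters to A. The percent reduction in variance is
$$PRIV=1-\frac{\operatorname{var}[\hat\tau_{CAE}\mid CAR]}{\operatorname{var}[\hat\tau_{CAE}\mid CRC]}.$$

### 2.3 Theoretical Properties

Define the *effective number of clusters* by
$$m_*=\min_{u\ne0}\frac{\big(\sum_j|u^{\rm t}(X_j-\bar X)|\big)^2}{\sum_j\{u^{\rm t}(X_j-\bar X)\}^2}=\min_{|\theta|=1}\Big(\sum_j|\theta^{\rm t}v_j|\Big)^2,$$
and let $m^*$ be the corresponding maximum. Since $\sum_j(\theta^{\rm t}v_j)^2=1$ and $|\theta^{\rm t}v_j|\le\sqrt h$,
$$1\le1/h\le m_*\le m^*\le m. \tag{4}$$
Set $\rho=p/(\kappa\sqrt{m_*})$, and write $x\wedge y=\min(x,y)$.

**Theorem 2.1 (Balance property of CAR on every network).**

*(i) Under CAR, $\mathbb EM_m\le p$. For every $s\ge1$,*
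$$\mathbb EM_m^{s/2}\le C_s\Big\{\rho^s+\frac1{\kappa\sqrt{m_*}}\sum_jh_j^{(s+1)/2}\Big\},$$
*where $C_s$ depends only on $s$. In particular, for a universal constant $C$,*
$$\mathbb E\sqrt{M_m}\le C\rho,\qquad \mathbb EM_m\le C(\rho^2+\rho\sqrt h). \tag{5}$$

*(ii) Under every pairwise $q$-design, including CAR, and for a universal $c>0$,*
$$\mathbb E\sqrt{M_m}\ge c(1-q)^3\max\Big\{1\wedge\frac1{\kappa\sqrt{m_*}},\ \ \sqrt p\wedge\frac p{\kappa\sqrt{m^*}}\Big\}.$$

The difficulty in (i) is that the current imbalance depends on which clusters remain, and the last few clusters need not span $\mathbb R^p$. Moreover, the first bound in (5) can use only second moments. The proof borrows the smallest first absolute moment as a drift rate, as in [2] (see also [3]), a last-exit decomposition as in [12], and the use of Rademacher averages for sampling without replacement, as in [15]. For (ii), we correlate the final imbalance with a bounded martingale.

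**Corollary 2.2.** *Fix $q$ and use CAR.*

1. *For fixed $p$, $\mathbb E\sqrt{M_m}\asymp m_*^{-1/2}$ uniformly over all networks. Along any sequence of networks,*
$$M_m\to0\text{ in probability}\iff\mathbb EM_m\to0\iff m_*\to\infty.$$
2. *Suppose every linear combination of the covariates has sample kurtosis at most $K$, that is, $m\sum_j(\theta^{\rm t}v_j)^4\le K$ for $|\theta|=1$. Then $\mathbb EM_m\asymp p^2/m$, with constants depending only on $K$ and $q$.*
3. *Let $X_1,X_2,\dots$ be stationary and ergodic, with a marginal law not supported on an affine hyperplane. If $\mathbb E|X_1|^2<\infty$, then $M_m=O_p(1/m)$. If only $\mathbb E|X_1|<\infty$, then $M_m\to0$ in probability.*

The i.i.d. finite-variance case of part 3 is the balance theorem of [19].

We next turn to estimation. For $\beta\ne0$ and a design $D$, let
$$\vartheta(\beta)=\frac{\operatorname{var}[\beta^{\rm t}(\bar X_A-\bar X_B)\mid CAR]}{\operatorname{var}[\beta^{\rm t}(\bar X_A-\bar X_B)\mid CRC]},\qquad w_D=\mathbb E\Big[\frac1m\sum_j\frac1{n_j(\mathcal U)}\,\Big|\,D\Big].$$
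Thus $\vartheta(\beta)$ is the fraction of the cluster-effect variance that remains under CAR.

**Theorem 2.3 (Variance of the CAE).** *The CAE is unbiased under CAR, and*
$$\operatorname{var}[\hat\tau_{CAE}\mid CAR]=\frac4m\big\{\vartheta(\beta)\,\beta^{\rm t}S\beta+\sigma_\epsilon^2w_{CAR}\big\},$$
*where*
$$\mathbb EM_m/p\le\max_\beta\vartheta(\beta)\le\mathbb EM_m\le C(\rho^2+\rho\sqrt h).$$
*For fixed $p$ and $q$, $\max_\beta\vartheta(\beta)\to0$ if and only if $m_*\to\infty$. If $w_{CAR}=w_{CRC}=w$, then*
$$PRIV=\{1-\vartheta(\beta)\}R_{\mathcal U}^2,\qquad R_{\mathcal U}^2=\frac{\beta^{\rm t}S\beta}{\beta^{\rm t}S\beta+w\sigma_\epsilon^2}\ \ge\ R_C^2=\frac{\beta^{\rm t}S\beta}{\beta^{\rm t}S\beta+\sigma_\epsilon^2}.$$

The condition $w_{CAR}=w_{CRC}$ holds when the counts $n_j(\mathcal U)$ do not depend on the assignment, which is how the variance calculation of [19] treats them.

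One might expect the rate $p^2/m$ whenever all leverages are at most a constant times their average $p/m$. The next theorem shows that this fails, and that (5) gives the correct worst case.

**Theorem 2.4 (Worst case under bounded leverage).** *Under CAR, every network satisfies $\mathbb EM_m\le p\wedge(Cp^2h/\kappa^2)$. Conversely, for each $q$ there are $K,c>0$ with the following property. For all $p\ge K$ and even $m\ge Kp$, there are covariates with $h\le Kp/m$ and a vector $\beta$ such that*
$$\mathbb EM_m\ge\vartheta(\beta)\ge c\min(p,\,p^3/m).$$

Over the networks with $h\le Kp/m$, therefore, $\mathbb EM_m\to0$ uniformly if and only if $p=o(m^{1/3})$. Under bounded kurtosis the threshold is $p=o(m^{1/2})$.

When $p\ll m\ll p^3$, the example has $\vartheta(\beta)\to\infty$. If its clusters are not linked to each other, its PRIV is negative. Hence the inequality $PRIV\ge(1-\mathbb EM_m/p)R_C^2$ of [19, Theorem 2.3], which rests on a result of [13] for normal covariates, does not extend to all fixed networks.

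## 3 The Hypothetical Networks

We give two examples with $p=1$ and fixed $q$. The rates follow from Corollary 2.2.

**Power-law cluster sizes.** Let $X_j$ be the size of the $j$th largest cluster, and suppose $X_j\propto j^{-\gamma}$ for a fixed $\gamma>0$. For some $c>0$, a fixed fraction of the $X_j$ lie below $(1-c)\bar X$. Centering therefore changes neither sum in the definition of $m_*$ by more than a constant factor, and $m_*\asymp(\sum_jj^{-\gamma})^2/\sum_jj^{-2\gamma}$.

| Exponent | Order of $m_*$ | Order of $\mathbb E\sqrt{M_m}$ |
|---|---|---|
| $\gamma<1/2$ | $m$ | $m^{-1/2}$ |
| $\gamma=1/2$ | $m/\log m$ | $(\log m/m)^{1/2}$ |
| $1/2<\gamma<1$ | $m^{2-2\gamma}$ | $m^{\gamma-1}$ |
| $\gamma=1$ | $\log^2m$ | $1/\log m$ |
| $\gamma>1$ | $1$ | $1$ |

For $1/2<\gamma\le1$, CAR achieves balance although $h$ stays bounded away from zero. The random order is essential here. If the largest cluster is placed last, then $|\Delta_n|$ is bounded away from zero, and $|\eta_n|\ge|\Delta_n|$ with probability at least $1-q$.

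**A rare feature.** Let $X_j$ indicate a feature present in $k\le m/2$ clusters. Then $m_*=4k(1-k/m)$, so $\mathbb E\sqrt{M_m}\asymp k^{-1/2}$. Adding clusters without the feature does not improve the rate.

## 4 Conclusion

On a fixed network, the balance of CAR is governed by $m_*$. For fixed $p$ and $q$, this quantity gives the exact order of $\mathbb E\sqrt{M_m}$, and no pairwise $q$-design does better by more than a constant factor. Designs outside this class can achieve smaller imbalance [7].

For growing $p$, our bounds on $\mathbb E\sqrt{M_m}$ match on every network with $m^*\asymp m_*$, and the bound on $\mathbb EM_m$ is sharp in the worst case under bounded leverage. They do not determine the rate of each individual network when $p\to\infty$ and $m^*\gg m_*$. We have not optimized the constants.

## 5 Broader Impact

The quantity $m_*$ depends only on the covariates, so it can be examined before any user is exposed to a treatment. A small value warns that a rare feature or a few large clusters may remain unbalanced, even in a large experiment.

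## References

1. R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.
2. J. Aru, B. Narayanan, A. Scott and R. Venkatesan. Balancing sums of random vectors. *Discrete Analysis*, 2018.
3. N. Bansal, H. Jiang, S. Singla and M. Sinha. Online vector balancing and geometric discrepancy. *STOC*, 2020.
4. D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.
5. C. Harshaw, F. Sävje, D. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. *JASA*, 2024.
6. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
7. A. M. Krieger, D. Azriel and A. Kapelner. Nearly random designs with greatly improved balance. *Biometrika*, 2019.
8. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
9. Y. Liu, Y. Zhou, P. Li and F. Hu. Cluster-adaptive network A/B testing: from randomization to estimation. *JMLR* 25(170), 2024.
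10. W. Ma, P. Li, L.-X. Zhang and F. Hu. A new and unified family of covariate adaptive randomization procedures and their properties. *JASA*, 2024.
11. C. Marinelli and M. Röckner. On the maximal inequalities of Burkholder, Davis and Gundy. *Expo. Math.*, 2016.
12. R. Pemantle and J. S. Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Process. Appl.*, 1999.
13. Y. Qin, Y. Li, W. Ma and F. Hu. Pairwise sequential randomization and its properties. arXiv:1611.02802.
14. H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 1970.
15. O. Shamir. Without-replacement sampling for stochastic gradient methods. *NeurIPS*, 2016.
16. Y. Tao and L.-X. Zhang. Theoretical properties of covariate-adaptive randomization with a diverging number of covariates. arXiv:2608.13442.
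17. J. Ugander, B. Karrer, L. Backstrom and J. Kleinberg. Graph cluster randomization: network exposure to multiple universes. *KDD*, 2013.
18. L.-X. Zhang. Asymptotic properties of multi-treatment covariate adaptive randomization procedures for balancing observed and unobserved covariates. arXiv:2305.13842.
19. Y. Zhou, Y. Liu, P. Li and F. Hu. Cluster-adaptive network A/B testing: from randomization to estimation. arXiv:2008.08648, 2020.

## Appendix A. Proof of the Main Results

### A.1 Proof of Theorem 2.1

Direct calculation gives $\mathbb E\Delta_k\Delta_k^{\rm t}=2I/(m-1)$. By (3),
$$\mathbb E\big[|\eta_k|^2\mid\pi,\sigma_1,\dots,\sigma_{k-1}\big]\le|\eta_{k-1}|^2+|\Delta_k|^2. \tag{6}$$
Summing and using (2) gives $\mathbb EM_m\le p$. The moment bound in (i) is Lemma A.2 with $t=n$, and (5) follows from $\sum_jh_j=p$. Part (ii) is Lemma A.3, applied to a line attaining $m_*$ and to $\mathbb R^p$. ∎

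It remains to prove the lemmas. Let $V$ be uniform on the list $v_1,\dots,v_m$. Fix $s\ge1$ and put
$$\nu=\mathbb E|V|^2=\frac pm,\qquad a=\kappa\min_{|\theta|=1}\mathbb E|\theta^{\rm t}V|=\frac{\kappa\sqrt{m_*}}m,\qquad B=\Big(\frac\nu a\Big)^s+\frac{\mathbb E|V|^{s+1}}a.$$
Then $B$ is the expression in braces in Theorem 2.1(i). We use the following standard inequalities, whose constants do not depend on the dimension.

**(T1)** A convex function of the count vector of a sample has no larger mean without replacement than with replacement [6]. Indeed, complete the distinct items among $r$ draws with replacement to a random set $J$ of size $r$. By symmetry, the count vector has conditional mean $\mathbf 1_J$ given $J$, so Jensen's inequality applies.

**(T2)** For i.i.d. copies $V_i$ of $V$, independent fair signs $\zeta_i$, and convex nondecreasing $\Psi\ge0$,
$$\mathbb E\Psi\Big(\sup_{|\theta|=1}\Big|\sum_i(|\theta^{\rm t}V_i|-\mathbb E|\theta^{\rm t}V|)\Big|\Big)\le\mathbb E\Psi\Big(4\Big|\sum_i\zeta_iV_i\Big|\Big).$$
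This is symmetrization and contraction [8, Lemma 6.3 and Theorem 4.12].

**(T3)** Let $w\ge1$.

- Vector martingale differences satisfy $\mathbb E\max_l|\sum_{k\le l}D_k|^{2w}\le C_w\mathbb E(\sum_k|D_k|^2)^w$ [11].
- Nonnegative variables satisfy $\mathbb E(\sum_k\mathbb E[A_k\mid\mathcal F_{k-1}])^w\le C_w\mathbb E(\sum_kA_k)^w$ [4].
- Independent nonnegative variables satisfy $\mathbb E(\sum_kA_k)^w\le C_w\{\sum_k\mathbb EA_k^w+(\sum_k\mathbb EA_k)^w\}$ [14].

**Lemma A.1.** *For each $r$ in a subset of $\{1,2,4,\dots\}$, take a sample of the $v_j$, with or without replacement, split by position into at most $2r$ groups of size one or two. Let $\xi_k$ be the largest norm in group $k$. Suppose that $\xi_k$ and random vectors $z_k$ are adapted to a filtration $(\mathcal F_k)$, and that $|z_k|\le4\xi_k$. Put*
$$S_r=\max_l\Big|\sum_{k\le l}(z_k-\mathbb E[z_k\mid\mathcal F_{k-1}])\Big|.$$
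*Then for every $c_0>0$, $\ \sum_r\mathbb E(S_r-c_0ar)_+^s\le C_{s,c_0}B$.*

*Proof.* Let $u=2s+2$ and $x>0$. Split $z_k$ according to whether $\xi_k>x$. The maximum of the centered sums of the large parts has mean at most $Cr\,\mathbb E[|V|;|V|>x]$. By (T3) and (T1), the corresponding maximum for the small parts has $u$th moment at most
$$C\big\{r\,\mathbb E[|V|^u;|V|\le x]+(r\nu)^{u/2}\big\}.$$
Markov's inequality gives
$$\mathbb P(S_r>x)\le Cr\,\mathbb E\Big[\frac{|V|}x\wedge\frac{|V|^u}{x^u}\Big]+C\Big\{1\wedge\Big(\frac{r\nu}{x^2}\Big)^{u/2}\Big\}.$$
Multiply by $sx^{s-1}$, integrate over $x\ge c_0ar$, and sum over $r$. The dyadic numbers $r\le x/(c_0a)$ sum to at most $2x/(c_0a)$. So the first term contributes at most
$$\frac Ca\,\mathbb E\int_0^\infty x^s\Big(\frac{|V|}x\wedge\frac{|V|^u}{x^u}\Big)dx\le\frac{C\,\mathbb E|V|^{s+1}}a.$$
The second term contributes at most $C(r\nu)^{s/2}$ for each $r\le\nu/a^2$, and at most $C\nu^{s+1}a^{-s-2}r^{-1}$ for each larger $r$. Both geometric sums are at most $C(\nu/a)^s$. ∎

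**Lemma A.2.** *Under CAR, $\mathbb E|\eta_t|^s\le C_sB$ for every $t\le n$.*

*Proof.* Put $b=32\nu/a$ and $\omega(v)=4|v|\wedge(2|v|^2/b)$. Then $\mathbb E\omega(V)\le a/16$. Also $a\le b$, because $a^2\le\nu$.

*Step 1: the remaining clusters.* Let $P_r$ denote the average over the clusters in the last $r$ pairs, and set
$$U_r=\sup_{|\theta|=1}\Big|P_r|\theta^{\rm t}v|-\mathbb E|\theta^{\rm t}V|\Big|+|P_rv|+|P_r\omega-\mathbb E\omega(V)|.$$
Let $R$ be the largest $r$ with $U_r>a/16$, or $0$ if there is none. Since $U_n=0$, we have $R<n$.

The measures $P_r$ form a reverse martingale, and $U_r$ is convex in $P_r$. Doob's inequality for $(U_r-a/32)_+^s$ gives
$$(ar)^s\,\mathbb P(R\ge r)\le16^s\,\mathbb E(2rU_r-ar/16)_+^s.$$
Split $2rU_r$ into its three terms and subtract $ar/48$ from each. Apply (T1) to each term, and (T2) to the first. Lemma A.1 then applies with $z_k=4\zeta_kV_k$, with $z_k=V_k$, and with $z_k=\omega(V_k)$. Summing over dyadic $r\le n$ yields
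$$\mathbb E(aR)^s\le2^s\sum_r(ar)^s\,\mathbb P(R\ge r)\le C_sB. \tag{7}$$

Define $R'$ like $R$, after cyclically shifting the pairs so that pair $t$ comes last. Then $R'$ has the law of $R$. The sum of $\omega$ over the last $r$ shifted pairs is at most $ar/4$ when $r>R'$, and it is nondecreasing in $r$. Hence, for $0\le r\le t$,
$$\sum_{k=t-r+1}^t\{\omega(v_{\pi(2k-1)})+\omega(v_{\pi(2k)})\}\le\frac a4(r+R'). \tag{8}$$

*Step 2: the drift.* Let $\mathcal F_k$ be generated by the first $k$ pairs and their signs. Put
$$\Gamma_k=(b^2+|\eta_k|^2)^{1/2},\qquad z_k=\sigma_k\eta_{k-1}^{\rm t}\Delta_k/\Gamma_{k-1}.$$
The function $(b^2+|x|^2)^{1/2}$ is 1-Lipschitz and has Hessian at most $I/b$. Therefore
$$\Gamma_k-\Gamma_{k-1}\le z_k+\Big(2|\Delta_k|\wedge\frac{|\Delta_k|^2}{2b}\Big)\le z_k+\omega(v_{\pi(2k-1)})+\omega(v_{\pi(2k)}). \tag{9}$$
Given $\mathcal F_{k-1}$, pair $k$ is uniform among the $2r$ remaining clusters, where $r=n-k+1$. By Jensen's inequality, for all unit $\theta$,
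$$\mathbb E\big[|\theta^{\rm t}\Delta_k|\mid\mathcal F_{k-1}\big]\ge P_r|\theta^{\rm t}(v-P_rv)|\ge a/\kappa-U_r.$$
By (3), $\mathbb E[z_k\mid\mathcal F_{k-1}]\le0$ always. If $|\eta_{k-1}|>b$ and $n-k+1>R$, then
$$\mathbb E[z_k\mid\mathcal F_{k-1}]\le-\frac{15a}{16\sqrt2}\le-\frac a2. \tag{10}$$

*Step 3: the last exit.* Let $t-r$ be the last index $k\le t$ with $|\eta_k|\le b$. Among the following $r$ steps, (10) fails at most $R+1$ times. Write $D_k=z_k-\mathbb E[z_k\mid\mathcal F_{k-1}]$. Summing (9) over these steps and using (8) gives the pathwise bound
$$|\eta_t|\le\sqrt2\,b+\frac a2(1+R)+\frac a4R'+\max_{0\le r\le t}\Big(\sum_{k=t-r+1}^tD_k-\frac{ar}4\Big).$$
For dyadic $r'$, let $S_{r'}$ be the maximum in Lemma A.1 for the block of $r'\wedge t$ steps ending at $t$. When $r'/2<r\le r'$, the last expression in parentheses is at most $2S_{r'}-ar'/8$. Lemma A.1 and (7) complete the proof. ∎

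**Lemma A.3.** *Let $F$ be a subspace of dimension $d\ge1$, and let $\Lambda$ be the maximum of $\sum_j|\theta^{\rm t}v_j|$ over unit $\theta\in F$. Under any pairwise $q$-design,*
$$\mathbb E|\eta_n|\ge c(1-q)^3\Big(\sqrt d\wedge\frac d{\kappa\Lambda}\Big).$$

*Proof.* Replace all vectors by their projections onto $F$. Then
$$|\Delta_k|\le2,\qquad \mathbb E|y^{\rm t}\Delta_k|\le2\Lambda|y|/m\quad(y\in F).$$
In this proof, put
$$\nu=\mathbb E|\Delta_k|^2=\frac{2d}{m-1},\qquad a=\frac{\max(\kappa\Lambda,\sqrt d)}m,\qquad b=\frac\nu a,\qquad\gamma=\Big(\frac{1-\kappa^2}{44}\Big)^2.$$
Define
$$L_k=\max(b,|\Delta_k|),\qquad c_k=\frac{\mathbf 1\{n-k\le\gamma L_k/a\}}{L_k},\qquad Q_l=\sum_{k<l}c_k^2|\Delta_k|^2.$$
Since $L_k\le4\sqrt d\le8na$ and $\gamma<1/32$, the weight $c_k$ vanishes outside the window $n-k\le n/4$.

For $l$ in this window, condition on the earlier pairs *in the window*. At least $3m/4$ clusters are still possible, so the conditional law of pair $l$ is at most four times its unconditional law. We call this the domination property.

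The $\Delta_k$ have a common law. Counting the integers in $[0,\gamma L_k/a]$ and in $[1,\gamma L_k/a]$ gives, respectively,
$$\sum_k\mathbb E[c_k|\Delta_k|^2]\ge\frac{\gamma\nu}a=\gamma b,\qquad\mathbb EQ_l\le\frac{\gamma\nu}{ab}=\gamma. \tag{11}$$

Next, split $Q_l$ according to whether $|\Delta_k|\le b$. The part with $|\Delta_k|\le b$ vanishes unless $n-l+1\le\gamma b/a$, and its square root has mean at most $\sqrt\gamma$. The other part is a nonnegative integer, so it dominates its square root. Thus
$$\sum_l\mathbb E\sqrt{Q_l}\le\frac{\gamma^{3/2}b}a+\sum_{r\ge1}r\,\mathbb P\Big(\frac{\gamma|\Delta_1|}a\ge r\Big)\le\frac{\gamma^{3/2}b}a+\frac{\gamma^2\nu}{a^2}\le\frac{2\gamma^{3/2}b}a. \tag{12}$$

Let $\bar\sigma_k=\mathbb E[\sigma_k\mid\pi,\sigma_1,\dots,\sigma_{k-1}]$, so that $|\bar\sigma_k|\le\kappa$. Set $W_0=0$ and
$$W_l=W_{l-1}+I_lc_l(\sigma_l-\bar\sigma_l)\Delta_l,\qquad I_l=\mathbf 1\Big\{\max_{k<l}|W_k|\le1\Big\}.$$
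Given $\pi$, this is a martingale with $|W_n|\le3$ and $\mathbb P(I_l=0\mid\pi)\le Q_l$. Consequently,
$$3\,\mathbb E|\eta_n|\ge\mathbb E[\eta_n^{\rm t}W_n]=\sum_l\mathbb E\big[I_l(1-\bar\sigma_l^2)c_l|\Delta_l|^2\big]+\sum_l\mathbb E\big[\bar\sigma_l\Delta_l^{\rm t}W_{l-1}\big]. \tag{13}$$
Only indices in the window contribute. By domination and (11), $\mathbb E[Q_lc_l|\Delta_l|^2]\le4\gamma\,\mathbb E[c_l|\Delta_l|^2]$. So the first sum in (13) is at least $(1-\kappa^2)(1-4\gamma)\gamma b$.

For the second sum, take independent standard normal variables $g_k$. Orthogonality of the martingale increments, followed by domination, gives
$$\begin{aligned}\mathbb E|\Delta_l^{\rm t}W_{l-1}|&\le\mathbb E\Big\{\sum_{k<l}c_k^2(\Delta_l^{\rm t}\Delta_k)^2\Big\}^{1/2}\\&=\frac{\mathbb E\big|\Delta_l^{\rm t}\sum_{k<l}g_kc_k\Delta_k\big|}{\mathbb E|g_1|}\le\frac{11\Lambda}m\,\mathbb E\sqrt{Q_l}.\end{aligned}$$
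By (12), the second sum is at least $-22\gamma^{3/2}b$. Our choice of $\gamma$ now gives $3\,\mathbb E|\eta_n|\ge\frac38(1-\kappa^2)\gamma b$. Finally, $1-\kappa^2\ge2(1-q)$ and $b\ge2\{\sqrt d\wedge d/(\kappa\Lambda)\}$. ∎

### A.2 Proof of Corollary 2.2

1. The two-sided bound follows from Theorem 2.1 and $m_*\ge1$. If $m_*\to\infty$, then $\mathbb EM_m\to0$ by (5). If $M_m\to0$ in probability, then $\mathbb E\sqrt{M_m}\to0$, because $\mathbb EM_m\le p$ makes $\sqrt{M_m}$ uniformly integrable. Hence $m_*\to\infty$.

2. Hölder's inequality gives $1\le(\sum_j|\theta^{\rm t}v_j|)^2\sum_j(\theta^{\rm t}v_j)^4$, so $m_*\ge m/K$. The Cauchy–Schwarz inequality gives $\sum_jh_j^2\le Kp^2/m$, and then $\sum_jh_j^{3/2}\le(Kp^3/m)^{1/2}$. Theorem 2.1(i) with $s=2$ gives the upper bound. The lower bound follows from (ii), since $m^*\le m$ and $p<m$.

3. By the ergodic theorem, $m^{-1}\sum_j|u^{\rm t}(X_j-\bar X)|\to\mathbb E|u^{\rm t}(X_1-\mathbb EX_1)|$ almost surely. These functions of $u$ have almost surely bounded Lipschitz constants, so the convergence is uniform on the unit sphere. The limit has a positive minimum there, and hence $G$ is eventually invertible.

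   For unit $u$, we have $u^{\rm t}Gu\le\sum_j|X_j|^2$. With a finite second moment this is almost surely $O(m)$, so $\liminf m_*/m>0$. With a finite first moment it is at most $\max_j|X_j|\sum_j|X_j|=o(m^2)$, so $m_*\to\infty$. Apply (5) conditionally on the covariates. ∎

### A.3 Proof of Theorem 2.3

The spill-over terms in (1) vanish on $\mathcal U$. Given the assignment, $\hat\tau_{CAE}-\tau$ therefore has mean $\beta^{\rm t}(\bar X_A-\bar X_B)$ and variance $4m^{-2}\sigma_\epsilon^2\sum_j1/n_j(\mathcal U)$. Both designs are invariant under exchanging A and B, which gives unbiasedness. Under CRC, $\operatorname{cov}(\bar X_A-\bar X_B)=4S/m$. The variance and PRIV formulas follow, and $w\le1$ gives $R_{\mathcal U}^2\ge R_C^2$.

Since $\bar X_A-\bar X_B=2G^{1/2}\eta_n/m$,
$$\vartheta(\beta)=\frac{m-1}m\cdot\frac{\mathbb E(\beta^{\rm t}G^{1/2}\eta_n)^2}{\beta^{\rm t}G\beta}. \tag{14}$$
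So $\max_\beta\vartheta(\beta)$ is the largest eigenvalue of $\frac{m-1}m\mathbb E\eta_n\eta_n^{\rm t}$, whose trace is $\mathbb EM_m$. The remaining claims follow from (5) and Corollary 2.2. ∎

### A.4 Proof of Theorem 2.4

The upper bound follows from Theorem 2.1(i) and (4).

For the lower bound, we arrange that correcting many integer coordinates steadily pushes one further coordinate away from zero. Vectors with a small sideways component were used in [2, Proposition 2.3] to produce rare excursions of the deterministic rule. Here the push must occur with constant probability and survive the Mahalanobis standardization.

Let $P$ be the Markov kernel on $\mathbb Z$ that moves one step toward $-1/2$ with probability $q$, and one step away otherwise. Its reversible law $\varpi$ is symmetric about $-1/2$, with $\varpi(y)\propto\{(1-q)/q\}^y$ for $y\ge0$. On $\mathbb Z^2$, put
$$\mathcal L=(P-I)\otimes I+I\otimes(P-I),\qquad\varphi(y)=\begin{cases}1,&y_1+y_2\le-1,\\-1,&y_1+y_2\ge0.\end{cases}$$
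Under $\varpi\otimes\varpi$, the sum $y_1+y_2$ is symmetric about $-1$. So $\varphi$ has mean $\bar\varphi=\mathbb P(y_1+y_2=-1)>0$.

**Lemma A.4.** *There is a Lipschitz function $H$ on $\mathbb Z^2$, depending only on $q$, with $H(0)=0$ and $\varphi+\mathcal LH\ge\bar\varphi/2$ everywhere.*

*Proof.* Consider the functions $f$ with $f(y)/(1+|y|_1)\to0$ at infinity, under the corresponding weighted supremum norm. Take a continuous linear functional that vanishes on $\mathcal LH_0$ for every finitely supported $H_0$. It is a finite signed measure that is invariant for the irreducible kernel $I+\mathcal L/2$. Hence it is a multiple of $\varpi\otimes\varpi$, and it vanishes on $\varphi-\bar\varphi$.

By the Hahn–Banach theorem, for each $\alpha>0$ there is a finitely supported $H_0$ with
$$|\varphi-\bar\varphi+\mathcal LH_0|\le\alpha(1+|y|_1).$$
The left side is also bounded by some constant $C_0$. It is therefore at most $\alpha+\psi(y_1)+\psi(y_2)$, where $\psi(y)=\alpha|y|\wedge C_0$.

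Let $\bar\psi$ be the $\varpi$-mean of $\psi$, and define $H_1$ on $\mathbb Z$ by
$$\varpi(y)P(y,y+1)\{H_1(y+1)-H_1(y)\}=\sum_{y'\le y}\varpi(y')\{\psi(y')-\bar\psi\}.$$
Reversibility gives $(P-I)H_1=\psi-\bar\psi$. The right side of the display also equals minus the sum over $y'>y$. Since $\psi$ is bounded and $\varpi$ has geometric tails, $H_1$ is Lipschitz.

For $H(y)=H_0(y)+H_1(y_1)+H_1(y_2)$, we get $\varphi+\mathcal LH\ge\bar\varphi-\alpha-2\bar\psi$. As $\bar\psi\le\alpha\sum_y|y|\varpi(y)$, it suffices to take $\alpha$ small and subtract $H(0)$. ∎

We will choose a large integer $L$, then a small $\lambda>0$, then a large $A$, all depending only on $q$. Asymptotic notation refers to $\min(p,m/p)\to\infty$ with these constants fixed. Put
$$z=p\wedge\sqrt m,\quad\delta=\frac Az,\quad d=\Big\lfloor\frac{p-1}2\Big\rfloor,\quad N=\Big\lfloor\frac{\lambda m}p\Big\rfloor,\quad N'=\lfloor\lambda N\rfloor.$$
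Note that $p=o(z^2)$ and $z^2p/m=\min(p,p^3/m)$.

*Step 1: the covariates.* Let $e_0,\dots,e_{p-1}$ be the standard basis. For $1\le b\le d$, let $u_b=e_{2b-1}+e_{2b}$ and $u_b'=e_{2b-1}-e_{2b}$. The list of covariates consists of:

- $N$ copies of each *axis vector* $\pm e_i$, for $0\le i<p$;
- $N'$ copies of each *pushing vector* $\pm(u_b+\delta e_0)$;
- $N'$ copies of each *cancelling vector* $\pm(Lu_b-\delta e_0/L)$, $\pm u_b'$ and $\pm Lu_b'$;
- one *marker* $\gamma(e_1+\dots+e_{2d})$, where $\gamma>0$ is chosen last and may depend on $m$ and $p$;
- zero vectors for all other clusters.

For small $\lambda$, at most a fraction $3\lambda$ of the vectors are nonzero. When $\gamma=0$, the matrix $G$ is diagonal. Its entries are
$$g_0=2N+2dN'\delta^2(1+L^{-2})\ \text{ for }e_0,\qquad g=2N+4N'(1+L^2)\ \text{ for }e_1,\dots,e_{2d},$$
and $2N$ for the remaining coordinate, if there is one. These eventually lie in $[2N,3N]$, provided $4\lambda(1+L^2)\le1$. The marker adds a positive semidefinite matrix of order $\gamma^2$. Thus $h\le3L^2/(2N)=O(p/m)$, with a constant that does not depend on $A$.

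*Step 2: a preliminary bound.* Let $x(k)=G^{1/2}\eta_k$ be the imbalance in the original coordinates, and let $\ell=\lfloor z^2/4\rfloor\le n/2$. By (6), Lemma A.2 and (4), $\mathbb E|\eta_{n-\ell}|^2=O(z^2p/m)$.

Given $\pi$, the process $|\eta_k|^2+\sum_{l>k}|\Delta_l|^2$ is a nonnegative supermartingale by (6). Its unconditional mean at $k=n-\ell$ is $O(z^2p/m)$. Since $G\preceq4NI$, the maximal inequality gives
$$\mathbb P\Big(\max_{k\ge n-\ell}|x(k)|>C_1z\Big)\le\frac1{20}, \tag{15}$$
where $C_1$ does not depend on $A$.

Let $\mathcal E$ be the event that the marker lies in the first $n-\ell$ pairs and receives treatment A. By symmetry, $\mathbb P(\mathcal E)\ge1/4$. From now on we work on $\mathcal E$, at times $k\ge n-\ell$. Then $x_i=y_i+\gamma$ with $y_i\in\mathbb Z$, for $1\le i\le2d$. Write $y^b=(y_{2b-1},y_{2b})$.

*Step 3: two kinds of move.* For fixed $m$ and $p$, as $\gamma\to0$ and uniformly over the possible states,
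$$g\,e_i^{\rm t}G^{-1}x=y_i+\gamma+O(\gamma^2)\qquad(1\le i\le2d),$$
$$g\,(u_b+\delta e_0)^{\rm t}G^{-1}x=y_{2b-1}+y_{2b}+(g/g_0)\delta x_0+O(\gamma).$$
For sufficiently small $\gamma$, (3) has two consequences.

(a) If $\pm e_i$, with $1\le i\le2d$, is paired with a zero vector, then $y_i$ makes one step of the kernel $P$.

(b) If $x_0\le1/(2\delta)$ and $\pm(u_b+\delta e_0)$ is paired with a zero vector, then the mean increment of $x_0$ is at least $\kappa\delta\varphi(y^b)$. Indeed, $(g/g_0)\delta x_0\le3/4$, so the second inner product is negative whenever $\varphi(y^b)=1$.

*Step 4: an outward drift.* Define
$$\Phi(k)=x_0(k)+\kappa\delta\frac{N'}N\sum_{b=1}^dH(y^b(k)),\qquad\Theta=\frac{4dN'\delta}m\asymp\lambda^2\delta.$$
Fix a state with $x_0\le1/(2\delta)$. Suppose first that the next two vectors are drawn independently from the whole list, with the marker counted as zero. Let $f_0\ge1-3\lambda$ be the fraction of zero vectors.

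The effects of (a) on the $H$ terms and of (b) on $x_0$ contribute at least
$$\frac{4f_0N'\kappa\delta}m\sum_b(\varphi+\mathcal LH)(y^b)\ge f_0\kappa\bar\varphi\,\Theta/2$$
to the mean increment of $\Phi$. The table bounds all other contributions in absolute value. It uses $N'/N\in[\lambda/2,\lambda]$, $d\delta\ge A/3$ and the Lipschitz property of $H$.

| Source | Acts on | Bound |
|---|---|---|
| Cancelling vectors | $x_0$ | $\Theta/L$ |
| Pushing vectors with a nonzero partner | $x_0$ | $3\lambda\Theta$ |
| The vectors $\pm e_0$ | $x_0$ | $4N/m\le6\Theta/(\lambda A)$ |
| Pushing and cancelling vectors | $H$ terms | $C_qL\lambda\Theta$ |
| Axis vectors with a nonzero partner | $H$ terms | $C_q\lambda\Theta$ |

Choose $L$ large, then $\lambda$ small. For all sufficiently large $A$, the mean increment is then at least $\kappa\bar\varphi\,\Theta/4$, even if the third bound is doubled.

We now pass to sampling without replacement. Let $r_0=\lceil z\sqrt p\rceil$, so that $p=o(r_0)$ and $r_0=o(\ell)$. The list has at most $6p$ distinct values. So the empirical law of the last $r_0$ pairs is at mean total variation distance $O(\sqrt{p/r_0})=o(1)$ from that of the whole list. The mean relative error in the frequency of $\pm e_0$ is also $O(\sqrt{p/r_0})$. By Doob's inequality for reverse submartingales, with probability $1-o(1)$ both errors are $o(1)$ for the last $r$ pairs, simultaneously for all $r\ge r_0$.

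On this event, as long as $r\ge r_0$ pairs remain, the conditional law of the next pair is within $o(1)$ in total variation of the law used above. Apart from the direct contribution of $\pm e_0$, every increment of $\Phi$ is $O(\delta)$. So the change of law costs $o(\Theta)$ and at most doubles the third bound. Therefore, for $n-\ell<k\le n-r_0$,
$$x_0(k-1)\le\frac1{2\delta}\quad\Longrightarrow\quad\mathbb E[\Phi(k)-\Phi(k-1)\mid\mathcal F_{k-1}]\ge c_1\delta, \tag{16}$$
where $c_1>0$ does not depend on $A$. Enlarge $A$ so that $A\ge12C_1/c_1$.

*Step 5: the final imbalance.* Three error terms are $o_p(z)$.

- The martingale part of $\Phi$ over the last $\ell$ steps has variance $O(\ell(\delta^2+1/p))=o(z^2)$. So its maximum is $o_p(z)$.
- Outside the event in (15), $|\Phi-x_0|=O(\delta\sqrt p\,z)=O(\sqrt p)$ throughout these steps.
- The total movement of $x_0$ in the last $r_0$ steps has mean $O(r_0(\delta+1/p))=O(\sqrt p)$.

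Together with (15) and (16), these give an event of probability at least $1/5-o(1)$ on which $\max_{k\ge n-\ell}|x(k)|\le C_1z$ and the following holds. If $n-\ell\le k\le n-r_0$ and $x_0(l)\le1/(2\delta)$ for all $k\le l<n-r_0$, then
$$x_0(n)\ge x_0(k)+c_1\delta(n-r_0-k)-o(z), \tag{17}$$
uniformly in $k$.

If $k=n-\ell$ met this condition, (17) would give $x_0(n)\ge(2C_1-o(1))z$, a contradiction. So there is a last $l\in[n-\ell,n-r_0)$ with $x_0(l)>1/(2\delta)=z/(2A)$. One step changes $x_0$ by at most $2$, so (17) with $k=l+1$ gives $x_0(n)\ge z/(3A)$.

This holds with probability at least $1/10$ once $\min(p,m/p)\ge K$, where $K$ is large enough and also exceeds the leverage constant of Step 1. By (14),
$$\vartheta(e_0)=\frac{m-1}m\cdot\frac{\mathbb E\,x_0(n)^2}{g_0}\ge c\,\frac{z^2p}m=c\min(p,p^3/m).$$
Finally, $\mathbb EM_m\ge\vartheta(e_0)$ by Theorem 2.3. ∎
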